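# Learning nonlinear causal models in polynomial time with arbitrary noise and no variance gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns the structural equations of a well-conditioned nonlinear additive noise model with equal variances from polynomially many samples. It needs no minimum edge strength, variance gap, faithfulness, or bound on degree or depth. The noise laws are unknown, may differ between nodes, and need not have densities. The error decays at the optimal rate $n^{-1/4}$. In contrast, for essentially every non-Gaussian noise law, ordering variables by least-squares residual variance can need exponentially many samples to orient even the strongest edges. We also show that no uniform guarantee is possible if the noise may depend on the parents.

## 1 Introduction

A very weak edge should not matter when a causal model is used to predict the effect of an intervention. Most finite-sample guarantees for causal discovery do not reflect this. They aim at the exact graph, so the weakest edge dictates the sample size, and one negligible edge voids the guarantee for all the others. Under faithfulness alone, uniform consistency is impossible (Robins et al., 2003). Identification through nonlinearity or non-Gaussianity also degenerates as the model approaches a linear Gaussian one.

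Identification through equal variances does not degenerate there. Gao, Ding and Aragam (2020) used it to obtain NPVAR, a polynomial-time algorithm for nonparametric directed acyclic graphs (DAGs). Their sample size still depends on a gap $\Delta$ between residual variances, which a single weak edge can make arbitrarily small.

We ask whether the gap can be removed while time and sample size stay polynomial in the number of variables $d$. Without a gap, some weak edges will be misoriented, and later regressions will condition on descendants. The question is whether these mistakes compound. We show that they compound exponentially for least squares, and that a simple correction prevents this for all noise laws with a fourth moment.

**Contributions.**

- We prove a conservation law: when the error at each node is measured using a smoothed score of its noise, errors along a wrong ordering add up rather than multiply (Theorem 3.1).
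- We give an algorithm that estimates every mechanism to accuracy $\varepsilon$ in supremum norm, in polynomial time, from $\mathrm{poly}(K)/\varepsilon^4$ samples (Theorem 4.1). Here $K$ bounds $d$, the number of regression features, and the conditioning of the model. The guarantee extends to interventional distributions and to smooth nonparametric classes (Corollaries 4.2 and 4.3).
- We show that greedy least squares can need $e^{\Omega(d)}$ samples in the same setting, for every noise law other than the Gaussian and, possibly, the Rademacher law (Theorem 3.2).
- We show that the exponent of $\varepsilon$ is optimal, and that neither independence of the noise nor quantitative regularity can be dropped (Proposition 5.1).

To our knowledge, this is the first guarantee for nonlinear causal discovery that is polynomial in time and samples and involves no separation parameter.

**Related work.** Peters and Bühlmann (2014) proved identifiability of linear Gaussian models with equal variances. Efficient algorithms are due to Ghoshal and Honorio (2017) and Chen et al. (2019), and sharper sample bounds to Gao et al. (2022) and Daskalakis et al. (2025). These bounds depend on the smallest coefficient. The top-down method has been extended to entropies (Gao and Aragam, 2021), Bregman information (Rajendran et al., 2021), conditional risks (Shah et al., 2026) and Fisher information (Kang et al., 2026). These methods rest on a score that separates sources from non-sources. Guarantees for other nonlinear methods assume a likelihood gap (Bühlmann et al., 2014) or a curvature margin (Zhu et al., 2023).

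Weak edges are allowed by Spirtes and Zhang (2014), under a quantitative form of triangle faithfulness. Strieder and Drton (2023) and Zhao (2026) study confidence sets under structural uncertainty in small Gaussian models.

Our algorithm keeps the top-down search of Chen et al. (2019) and Gao et al. (2020). Its correction step is the one-step adaptive estimator of Stone (1975) and Bickel (1982). That estimator was designed to reduce variance; here it controls the bias caused by regressing on descendants.

**Notation.** We write $\hat{\mathbb E}$ for the average over $n$ i.i.d. samples, $\|\cdot\|$ for the $L^2$ norm, and $W_1$ for the Wasserstein distance. For a $C^2$ function $v$, we put $\|v\|=\|v(X)\|$, and $\|v\|_*$ is the largest supremum norm of $v$ and its first and second partial derivatives. Population expectations treat data-dependent functions as fixed.

## 2 Background

Let $X\in\mathbb R^d$ follow an additive noise model on an unknown DAG:
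$$X_j=f_j(X)+z_j,\qquad j\in[d],\tag{1}$$
where the *mechanism* $f_j$ depends only on the parents $\mathrm{pa}(j)$.

Regressions use a known dictionary $\phi_1\equiv1,\phi_2,\dots,\phi_D$ with $\|\phi_m\|_*\le1$, such as splines or Fourier features in a few variables each. Let $\mathcal V_S$ be the span of the features that depend only on $x_S$. Fix $K\ge\max\{2,d,D\}$ and an approximation error $a\in[0,1]$.

**Condition 1 (Noise).** The $z_j$ are independent, with mean zero, common variance $\sigma^2\ge1/K$, and $\mathbb Ez_j^4\le K$.

**Condition 2 (Dictionary).** The Gram matrix satisfies $\mathbb E\phi(X)\phi(X)^T\succeq I/K$. For each $j$, $\|f_j\|_*\le K$, and some $f_j^\circ\in\mathcal V_{\mathrm{pa}(j)}$ has $\|f_j-f_j^\circ\|_*\le a$.

**Condition 3 (Regularity).** At least one of the following holds.

- (a) $\|(I-\nabla f(x))^{-1}\|_{\rm op}\le K$ for all $x$, where $f=(f_1,\dots,f_d)$.
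- (b) Each $z_j$ has a density $e^{-\rho_j}$ with $\rho_j\in C^3$ and $|\rho_j''|,|\rho_j'''|\le K$.

Part (a) bounds the total effects $\partial X/\partial z$ and leaves the noise laws unrestricted. Part (b) leaves the total effects unrestricted. The constant $K$ may grow polynomially with $d$.

**Equal variances.** Define
$$\hat R(k,S)=\min_{g\in\mathcal V_S}\hat{\mathbb E}(X_k-g)^2.$$
*Greedy least squares* starts from $S=\emptyset$ and repeatedly appends the node $k\notin S$ that minimizes $\hat R(k,S)$. This is Algorithm 1 of Gao et al. (2020) with series regression plugged in.

A *fit on $S$* is an ordering $k_1,\dots,k_i$ of $S$ together with functions $g_{k_l}\in\mathcal V_{\{k_1,\dots,k_{l-1}\}}$. The ordering need not agree with the DAG. We write $u_j=f_j-g_j$ for its errors.

**Smoothed scores.** Let $\kappa_\tau$ be the centered logistic density with scale $\tau\le1$. For any law $\nu$ on $\mathbb R$, define
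$$p_\nu=\nu*\kappa_\tau,\qquad s_\nu=-\frac{p_\nu'}{p_\nu},\qquad J_\nu=\int s_\nu^2\,p_\nu,\qquad \psi_\nu=\frac{s_\nu*\kappa_\tau}{J_\nu}.$$
We write $\nu_j$ for the law of $z_j$, and $s_j,J_j,\psi_j$ for the corresponding objects. The quantity $J_j$ is at most $\tau^{-2}$, and at most the Fisher information of $z_j$.

## 3 Stability and algorithmic consequences

We first find a measure of error that does not compound, and then show how equal variances allow it to be estimated.

### 3.1 A conservation law

Suppose $j$ is selected before a weak parent $k$. Then $X_j$ helps to predict $z_k$, which lowers the residual variance of $X_k$. This reduction can hide the omission of a parent of $k$. With non-Gaussian noise, the second omitted edge can be stronger than the first, and the process repeats.

For $u=f_k-g$, the excess squared error of $g$ is $\|u\|^2+2\mathbb E[z_ku]$. We replace it by
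$$\mathcal E_k(g)=\|u\|^2+2\,\mathbb E[\psi_k(z_k)\,u(X)].\tag{2}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under Conditions 1–3 whenever $\tau\le K^{-C}$. Consider a fit on $S$ with $b:=\max_{j\in S}\|u_j\|_*\le1/(2K^2)$. If $e\ge0$ and $\mathcal E_j(g_j)\le e$ for all $j\in S$, then*
$$\max_{j\in S}J_j\|u_j\|^2\le 8e\sum_{j\in S}J_j+K^C\tau^{-2}(a^2+b^3).$$

The proof is in Appendix A. It shows that the partial sums of $J_j\mathcal E_j$ control the squared norms of a sequence of random variables whose increments have norm about $\sqrt{J_j}\|u_j\|$. Since the remainder is cubic in $b$, a crude bound on the errors improves itself.

### 3.2 A polynomial-time algorithm

**Algorithm 1.** Input: the sample, the dictionary, and $\varepsilon,\tau>0$.

1. Set $S=\emptyset$ and $\hat\sigma^2=\min_j\widehat{\mathrm{var}}(X_j)$.
2. While $S\ne[d]$:
   - **(a) Screen.** For each $k\notin S$, regress $X_k$ on $\mathcal V_S$. Keep $k$ if $\hat R(k,S)\le\hat\sigma^2+\varepsilon^2$. Stop if no node is kept.
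   - **(b) Prune.** For each kept $k$, delete all coefficients of absolute value at most $\varepsilon/\tau$. Call the resulting function $g_k^0$, and put $Y_k=X_k-g_k^0(X)$.
   - **(c) Correct.** Let $\hat\nu$ be the empirical law of $Y_k$. Regress $\tilde Y_k=\hat{\mathbb E}Y_k+\psi_{\hat\nu}(Y_k)$ on $\mathcal V_S$, obtaining $\hat v_k$.
   - **(d) Select.** Take the kept $k$ that minimizes $\hat{\mathbb E}Y_k^2-\hat{\mathbb E}\hat v_k^2$. Set $\hat f_k=g_k^0+\hat v_k$ and append $k$ to $S$.
3. Return the ordering and $\hat f_1,\dots,\hat f_d$.

With $Y_k$ in place of $\tilde Y_k$, the criterion in (d) would be $\hat R(k,S)$. Pruning ensures that $g_k^0$ involves only true parents, so $Y_k$ is the noise plus a small independent term. The correction then restores the weak dependencies, and the criterion estimates $\sigma^2+\mathcal E_k(\hat f_k)$. Equal variances make these values comparable across nodes.

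The algorithm solves $O(d^2)$ least-squares problems. Evaluating $\psi_{\hat\nu}$ only requires integrating bounded Lipschitz functions against $\kappa_\tau$. Riemann sums do this to accuracy $1/n$, which suffices for our analysis. The total number of arithmetic operations is polynomial in $n$, $K$ and $1/\tau$.

### 3.3 Comparison to existing algorithms

The uncorrected criterion fails on very simple models.

**Theorem 3.2.** *Let $\nu$ be a law with mean zero, unit variance and finite fourth moment that is neither Gaussian nor Rademacher. There are constants $c,t>0$ and a smooth bounded function $\varphi$ with the following property. For every large $d$, some chain*
$$X_1=z_1,\qquad X_{i+1}=t_i\varphi(X_i)+z_{i+1},\qquad z_i\overset{\rm iid}\sim\nu,\qquad 0<t_i\le t,$$
*satisfies Conditions 1–3 with dictionary $\{1,\varphi(x_1),\dots,\varphi(x_d)\}$, $a=0$ and $K=O(d)$. Yet for every $d^{20}\le n\le e^{cd}$, greedy least squares reverses an edge with coefficient $t_i=t$ with probability at least $0.4$.*

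The proof is in Appendix C. The gap of this chain is exponentially small, so the theorem is consistent with the analysis of Gao et al. (2020). It shows that a small gap endangers the strong edges too.

## 4 Sample complexity

Let $\gamma_n=\max_j\hat{\mathbb E}z_j^2-\min_j\hat{\mathbb E}z_j^2$.

**Theorem 4.1.** *There are absolute constants $C_0,C_1$ such that the following holds. Assume Conditions 1–3, and let $\tau=K^{-C_0}$, $\alpha\in(0,1)$ and $K^{C_1}a\le\varepsilon\le K^{-C_1}$. If*
$$n\ge\frac{K^{C_1}}{\alpha\,\varepsilon^4},$$
*then, with probability at least $1-\alpha$, Algorithm 1 returns a fit on $[d]$ such that*
$$\max_j\|\hat f_j-f_j\|_*\le\varepsilon\tag{3}$$
*and*
$$\max_j\|\hat f_j-f_j\|^2\le16\,\sigma^2\gamma_n\sum_jJ_j+K^{C_1}\big(a^2+\varepsilon^{5/2}\big).\tag{4}$$

All proofs for this section are in Appendix B. By (3), every edge $k\to j$ with $\sup|\partial_kf_j|>\varepsilon$ is ordered correctly, however weak the other edges are. Since (3) holds uniformly in $x$, it also controls interventions.

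**Corollary 4.2.** *Let $\hat\nu_j$ be the empirical law of $X_j-\hat f_j(X)$. In the setting of Theorem 4.1, with probability at least $1-\alpha$, the following hold for all interventions $\mathrm{do}(X_A=x_A)$ simultaneously.*

- *If the intervened system satisfies Condition 3(a), the fitted equations with noise laws $\hat\nu_j$ reproduce its distribution within $K^C\varepsilon$ in $W_1$.*
- *Under Condition 3(b), the fitted equations with noise laws $\hat\nu_j*\kappa_{\sqrt\varepsilon}$ reproduce it within $K^C\sqrt\varepsilon$ in total variation.*

**Nonparametric rates.** When the Fisher informations are bounded, the leading term of (4) has a bound that does not involve the dictionary. The dictionary can therefore grow with $n$ at no cost in the rate.

**Corollary 4.3.** *Suppose Conditions 1 and 3 hold with a constant $K_0\ge\max\{2,d\}$. Let each $f_j$ be a sum of at most $K_0$ functions, each depending on at most $q$ parents, $2\pi$-periodic, and with derivatives up to order $\beta$ bounded by $K_0$. Assume $\|v\|^2\ge K_0^{-1}\int v^2\,d\mu$ for every trigonometric polynomial $v$ whose terms involve at most $q$ variables, where $\mu$ is uniform on the torus.*

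*There is an absolute constant $C$ such that, if $\beta\ge Cq$ and $n\ge K_0^{Cq}$, Algorithm 1 with Fourier features achieves (3) with $\varepsilon=n^{-0.22}$, with probability at least $1-n^{-0.1}$. If the noises also have bounded sub-Gaussian norms and Fisher informations, then*
$$\max_j\|\hat f_j-f_j\|^2=O_P\Big(d\sqrt{\log(2d)/n}\Big).$$

The case $q=1$ covers additive models of unbounded in-degree. There the assumption on $\|v\|$ is analogous to the eigenvalue condition in Lemma 2 of Bühlmann et al. (2014).

## 5 Lower bounds

Call two models *$(\delta,n)$-confusable* if their laws for $n$ samples are within $1/10$ in total variation, while their mechanisms at some node are at least $\delta$ apart in $L^2$ under either law. Outside model (1), the mechanism means $\mathbb E[X_j\mid X_{\mathrm{pa}(j)}]$.

**Proposition 5.1.** *There is an absolute constant $c>0$ such that:*

- *(a) For every $n$, there is a $(cn^{-1/4},n)$-confusable pair with $d=2$ that satisfies Conditions 1–3 with constant $K$ and $a=0$.*
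- *(b) For every $n$, there is a $(c,n)$-confusable pair of three-node Bayesian networks, each with equal residual variances $\mathbb E\,\mathrm{var}(X_j\mid X_{\mathrm{pa}(j)})$ and a positive gap.*
- *(c) For every even $d$, there is a $(c,\lfloor2^d/10\rfloor)$-confusable pair of chains of the form (1) that satisfy Condition 1 and take values in $\{-4,\dots,7\}$.*

The proof is in Appendix D. Part (a) shows that the factor $\varepsilon^{-4}$ is necessary. Part (b) rules out uniform consistency in the model-free setting of Gao et al. (2020). Part (c) shows that independent noise alone does not give polynomial sample complexity, even when every regression on the true parents is easy.

## 6 Discussion

Equal variances allow nonlinear causal models to be learned uniformly and in polynomial time. Although the assumption concerns only second moments, the algorithm uses the shape of the noise, and Theorem 3.2 shows what can happen when the shape is ignored.

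The result has limitations. We have not optimized $C_0$ and $C_1$, so it establishes polynomial complexity rather than practical sample sizes. For the same reason, Corollary 4.3 needs substantial smoothness. We do not know whether a comparable guarantee holds for mechanisms that are only Lipschitz. Finally, the variance assumption remains strong: the proof tolerates differences between noise variances only up to $\varepsilon^2/\mathrm{poly}(K)$.

## Appendix A: Proof of Theorem 3.1

In Appendices A and B, $O(\cdot)$ and $\lesssim$ hide factors $K^C$ with $C$ absolute. In this appendix they do not hide powers of $\tau$.

Let $\mathcal D$ consist of the features and, if $a>0$, the functions $(f_j-f_j^\circ)/a$. Each member has $\|\cdot\|_*\le1$. For $g\in\mathcal V_{[d]}$, both $g$ and $f_k-g$ are linear combinations of members of $\mathcal D$. Write $|\cdot|_1$ for the $\ell_1$ norm of the coefficients. The Gram bound gives
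$$\|g\|_*\le|g|_1\le K\|g\|,\qquad \|f_k-g\|_*\le|f_k-g|_1\lesssim\|f_k-g\|+a.\tag{5}$$

### A.1 Smoothed scores

**Lemma A.1.** *Let $\nu,\tilde\nu$ have variance at most $2K$. Let $z\sim\nu$ and $\zeta\sim\kappa_\tau$ be independent, and put $\xi=s_\nu(z+\zeta)$.*

1. *We have $(\mathrm{var}\,z+4\tau^2)^{-1}\le J_\nu\le\tau^{-2}$, $\mathbb E\psi_\nu(z)=0$, $\mathbb E\psi_\nu'(z)=1$ and $\|\psi_\nu\|_*\lesssim\tau^{-3}$.*
2. *For $h\in C^2$, $|\mathbb E\xi h(z)-\mathbb Eh'(z)|\lesssim\tau\sqrt{J_\nu}\,\|h\|_*$.*
3. *We have $\mathbb E|\psi_\nu(z)-\psi_{\tilde\nu}(z)|\lesssim\tau^{-4}W_1(\nu,\tilde\nu)$.*

*Proof.* The logistic density satisfies $|\kappa_\tau'|\le\kappa_\tau/\tau$ and $|\kappa_\tau^{(m)}|\le C\tau^{-m}\kappa_\tau$ for $m\le3$. These bounds pass to $p_\nu$. Hence $|s_\nu|\le1/\tau$, and $|s_\nu^{(m)}|\le C\tau^{-m-1}$ for $m\le2$.

Integration by parts gives $\mathbb E\xi h(z+\zeta)=\mathbb Eh'(z+\zeta)$ for $h\in C^1$ with bounded derivative. Taking $h=1$, $h=s_\nu$ and $h(t)=t$ gives $\mathbb E\xi=0$, $\mathbb Es_\nu'(z+\zeta)=J_\nu$ and $J_\nu\,\mathrm{var}(z+\zeta)\ge1$. Since $\|\zeta\|\le2\tau$, part 1 follows.

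In the same identity, replacing $z+\zeta$ by $z$ inside $h$ and $h'$ costs at most $2\tau(\sqrt{J_\nu}+1)\|h\|_*$. As $J_\nu\gtrsim1$, this proves part 2.

For part 3, abbreviate $W=W_1(\nu,\tilde\nu)$ and mark the objects of $\tilde\nu$ with a tilde. Coupling the two laws gives $\int|p-\tilde p|\le CW/\tau$ and $\int|p'-\tilde p'|\le CW/\tau^2$. The identity
$$(s-\tilde s)p=\tilde p'-p'+\tilde s(\tilde p-p)$$
then gives $\int|s-\tilde s|p\le CW/\tau^2$, and hence $|J-\tilde J|\le CW/\tau^3$. Finally, $\mathbb E|((s-\tilde s)*\kappa_\tau)(z)|\le\int|s-\tilde s|p$ and $J,\tilde J\gtrsim1$. ∎

### A.2 Hybrid models

Fix a fit on $S$ with $b=\max_{j\in S}\|u_j\|_*\le1/(2K^2)$, and relabel the nodes so that its ordering is $1,\dots,i$. For $l\le i$, let $f^l$ have entries $g_j$ for $j\le l$ and $f_j$ otherwise. This system is acyclic: put $1,\dots,l$ first and the other nodes in their true order.

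Let $T_l$ be its solution map, the inverse of $x\mapsto x-f^l(x)$, and let $Q_l$ be the law of $T_l(z)$. Then $Q_0$ is the law of $X$, and
$$X=T_l\big(z+(f-f^l)(X)\big).\tag{6}$$
If $k>l$, the coordinates of $T_l(z)$ in $[l]\cup\mathrm{pa}(k)$ precede $k$ in the hybrid order, so they do not depend on $z_k$.

Under Condition 3(a), $\|\nabla(f-f^l)\|_{\rm op}\le db\le1/(2K)$. Thus $\nabla T_l=(I-\nabla f^l)^{-1}\circ T_l$ has norm at most $2K$. Differentiating again shows that the second derivatives of $T_l$ are $O(1)$.

Under Condition 3(b), integration by parts gives $\mathbb E\rho_j'(z_j)=0$ and $\mathbb E\rho_j''(z_j)=\mathbb E\rho_j'(z_j)^2=:I_j$. In particular, $|\rho_j'(t)|\lesssim1+|t|$.

**Lemma A.2.** *If $k\notin S$ and $y$ depends only on $x_{S\cup\mathrm{pa}(k)}$, then for every $h\in L^2(\nu_k)$,*
$$|\mathrm{cov}(h(z_k),y(X))|\lesssim b\,\|h(z_k)\|\,\|y\|_*.$$

*Proof.* We may center $h$, so that $\mathbb E[h(z_k)y(T_i(z))]=0$. Under 3(a), (6) gives $|X-T_i(z)|\lesssim b$, and the claim follows.

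Under 3(b), $Q_{l-1}$ and $Q_l$ differ in one factor. Under $Q_{l-1}$, the residual $x_l-f_l(x)$ has law $\nu_l$ and is independent of $u_l(x)$. Expanding $\rho_l$ to second order gives $\mathrm{KL}(Q_{l-1}\|Q_l)\le Kb^2/2$. By the triangle inequality, the Hellinger distance $H=\|\sqrt{q_0}-\sqrt{q_i}\|_{L^2(dx)}$ between the densities of $Q_0$ and $Q_i$ is $O(b)$.

The residual $x_k-f_k(x)$ has law $\nu_k$ under both measures. By Cauchy–Schwarz, their expectations of $h(x_k-f_k(x))y(x)$ differ by at most $2H\|h(z_k)\|\|y\|_*$. ∎

### A.3 Proof of the theorem

Put $B=\max_{j\in S}\sqrt{J_j}\|u_j\|_*$ and $R=\tau B^2+\tau^{-2}b^3$, and note that $b\lesssim B$. Abbreviate $\mathcal E_j=\mathcal E_j(g_j)$. We construct random variables $L_0=0,L_1,\dots,L_i$ such that
$$J_l\|u_l\|^2\le\|L_l-L_{l-1}\|^2+O(R),\qquad \|L_l\|^2\le\sum_{j\le l}J_j\mathcal E_j+O(R).\tag{7}$$

This suffices. Indeed, with $M^2=\max_lJ_l\|u_l\|^2$, (7) gives $M^2\le4e\sum_{j\in S}J_j+O(R)$. By (5), $B^2\lesssim M^2+\tau^{-2}a^2$. For $\tau\le K^{-C}$, the resulting term $O(\tau M^2)$ is at most $M^2/2$ and can be absorbed.

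Let $\zeta_j\sim\kappa_\tau$ be independent of each other and of $z$, and put $\xi_j=s_j(z_j+\zeta_j)$. Then $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=J_j$ and $\mathbb E[\xi_j\mid z]=J_j\psi_j(z_j)$.

**Under Condition 3(a).** Let $U_l=u_l\circ T_{l-1}$. This function does not depend on its $l$th argument, and $\|U_l\|_*\lesssim\|u_l\|_*$. Define
$$L_l=\sum_{j\le l}\xi_jU_j(z).$$
By (6), $u_l(X)=U_l(z+(f-f^{l-1})(X))$. Hence $u_l(X)=U_l(z)+O(b^2)$ pointwise, and
$$\|L_l-L_{l-1}\|^2=J_l\|U_l(z)\|^2=J_l\|u_l\|^2+O(R).\tag{8}$$
Expanding one order further gives
$$u_l(X)=U_l(z)+\sum_{j<l}U_j(z)\,\partial_jU_l(z)+O(b^3).$$
Multiply by $\xi_l$ and use $\mathbb E\xi_lU_l=0$:
$$J_l\,\mathbb E[\psi_l(z_l)u_l]=\sum_{j<l}\mathbb E[\xi_lU_j\,\partial_jU_l]+O(R).\tag{9}$$

In the $j$th term, the factor $\xi_lU_j$ does not depend on $(z_j,\zeta_j)$. Apply Lemma A.1(2) in those variables, holding the others fixed:
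$$\big|\mathbb E[\xi_lU_j\,\partial_jU_l]-\mathbb E[\xi_lU_j\,\xi_jU_l]\big|\lesssim\sqrt{J_l}\,\|u_j\|_*\cdot\tau\sqrt{J_j}\,\|u_l\|_*\le\tau B^2.$$
So the right side of (9) equals $\mathbb E[L_{l-1}(L_l-L_{l-1})]+O(R)$. Together with (8), this gives
$$\|L_l\|^2-\|L_{l-1}\|^2=J_l\mathcal E_l+O(R).$$
Summing over $l$ proves (7).

**Under Condition 3(b).** Here $\xi_j=\mathbb E[\rho_j'(z_j)\mid z_j+\zeta_j]$. Conditional expectation is a projection, so
$$\|\xi_j-\rho_j'(z_j)\|\le\|\rho_j'(z_j+\zeta_j)-\rho_j'(z_j)\|\le2K\tau.$$
Consequently,
$$\|J_j\psi_j(z_j)-\rho_j'(z_j)\|\lesssim\tau,\qquad 0\le I_j-J_j\lesssim\tau.\tag{10}$$

Define $L_l=\sum_{j\le l}\rho_j'(z_j)u_j(X)$. At node $j$ we apply Lemma A.2 to the fit on $[j-1]$. With $h=\rho_l'^2$ and $y=u_l^2$, it gives $\|L_l-L_{l-1}\|^2=I_l\|u_l\|^2+O(b^3)$. This is the first half of (7).

For the second half, consider
$$\Lambda=\log\frac{q_0}{q_l}(X)=\sum_{j\le l}\big[\rho_j(z_j+u_j)-\rho_j(z_j)\big]=L_l+\frac12\sum_{j\le l}\rho_j''(z_j)u_j^2+O(b^3).$$
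We have $\mathbb Ee^{-\Lambda}=1$, $\mathbb E|\Lambda|^3\lesssim b^3$, and $e^{-x}\ge1-x+x^2/2-x^3/6$ for all real $x$. Therefore $\|L_l\|^2\le2\mathbb E\Lambda+O(b^3)$. By Lemma A.2 and (10),
$$2\mathbb E\Lambda=\sum_{j\le l}\big(2\mathbb E[\rho_j'(z_j)u_j]+I_j\|u_j\|^2\big)+O(b^3)=\sum_{j\le l}J_j\mathcal E_j+O(\tau b^2+b^3).$$
This proves (7). ∎

## Appendix B: Proof of Theorem 4.1

We fix $C_0$ in Section B.2. After that, hidden exponents may depend on $C_0$, but never on $C_1$, which is chosen last.

### B.1 A uniform bound

With probability at least $1-\alpha$, the following holds for a deterministic $\eta\lesssim(\alpha n)^{-1/2}$. For all $k$, all $\phi,\tilde\phi\in\mathcal D$, and all 1-Lipschitz $h$ with $|h(0)|\le1$,
$$|(\hat{\mathbb E}-\mathbb E)[h(z_k)\phi\tilde\phi]|\le\eta,\qquad|\hat{\mathbb E}z_k^2-\sigma^2|\le\eta.\tag{11}$$

To see this, write $h(z)=h(0)+\int h'(t)\iota_t(z)\,dt$, where $\iota_t(z)=1\{0<t<z\}-1\{z<t<0\}$. The supremum over $h$ is at most
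$$|(\hat{\mathbb E}-\mathbb E)\phi\tilde\phi|+\int\big|(\hat{\mathbb E}-\mathbb E)[\iota_t(z_k)\phi\tilde\phi]\big|\,dt.$$
Its $L^2$ norm is at most $n^{-1/2}\big(1+\int\mathbb P(|z_k|>|t|)^{1/2}dt\big)\lesssim n^{-1/2}$. Chebyshev's inequality and a union bound give (11).

The rest of the proof is deterministic on this event. By enlarging $C_1$, we can make $\varepsilon$ and $(\eta+a^2)/\varepsilon^2$ smaller than any fixed power of $1/K$. We show by induction that the current fit satisfies
$$\max_{j\in S}\|u_j\|_*\le\varepsilon.\tag{12}$$

### B.2 Screening and pruning

Assume (12). Let $k\notin S$, $g\in\mathcal V_S$ and $u=f_k-g$. By (5) and (11),
$$\hat{\mathbb E}(X_k-g)^2=\sigma^2+2\mathbb E[z_ku]+\|u\|^2+O\big(\eta(1+\|u\|^2)\big).\tag{13}$$
For constant $g$ the cross term vanishes, so $\hat\sigma^2\ge\sigma^2-O(\eta)$. Any source node shows that $\hat\sigma^2\le\sigma^2+\eta$.

Let $k^*$ be the first node outside $S$ in a true ordering. Its parents lie in $S$. Taking $g=f^\circ_{k^*}$ in (13) shows that $k^*$ is kept.

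Now let $k$ be any kept node, with least-squares fit $g$. Lemma A.2 gives $|\mathbb Ez_ku|\lesssim\varepsilon(\|u\|+a)$. Then (13) gives $\|u\|^2\lesssim\varepsilon^2+\varepsilon\|u\|$, so $\|u\|\lesssim\varepsilon$. Thus $|g-f_k^\circ|_1\le K^{C_0}\varepsilon$ for an absolute constant $C_0$. Fix $C_0$, enlarging it if needed so that $\tau=K^{-C_0}$ is admissible in Theorem 3.1 and $4\tau^2\le1/K$.

A coefficient that survives pruning must then be nonzero in $f_k^\circ$. Hence
$$w:=f_k-g_k^0\ \text{ depends only on }\mathrm{pa}(k),\qquad|w|_1\lesssim\varepsilon,\qquad Y_k=z_k+w(X).$$
In particular, $w(X)$ is independent of $z_k$.

### B.3 The corrected criterion

Drop the subscript $k$ and write $\hat\psi=\psi_{\hat\nu}$. By (11), $W_1(\hat\nu,\nu)\le\|w\|_*+\eta\lesssim\varepsilon$, and $\hat\nu$ has variance at most $2K$. Lemma A.1 gives
$$\|\hat\psi\|_*\lesssim1,\qquad\|(\hat\psi-\psi)(z)\|\lesssim\varepsilon^{1/2},\qquad\mathbb E\hat\psi'(z)=1+O(\varepsilon).\tag{14}$$
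The second bound combines the $L^1$ estimate with boundedness. The third uses $\int\hat\psi'\,d\hat\nu=1$.

Let $v\in\mathcal V_S$ and $\bar v=v-\mathbb Ev$. Since $\hat{\mathbb E}\hat\psi(Y)=0$,
$$\hat{\mathbb E}[\tilde Yv]=\hat{\mathbb E}Y\,\hat{\mathbb E}v+\hat{\mathbb E}[\hat\psi(Y)\bar v].$$
Expand $\hat\psi(Y)=\hat\psi(z)+\hat\psi'(z)w+O(\varepsilon^2)$ and use (11), with $\eta\le\varepsilon^2$:
$$\hat{\mathbb E}[\tilde Yv]=\mathbb Ew\,\mathbb Ev+\mathbb E[\hat\psi(z)\bar v]+\mathbb E[\hat\psi'(z)w\bar v]+O(\varepsilon^2\|v\|).$$
By Lemma A.2 and (14), the second term on the right is $\mathbb E[\psi(z)v]+O(\varepsilon^{3/2}\|v\|)$, and the third is $\mathbb E[w\bar v]+O(\varepsilon^2\|v\|)$. Therefore
$$\hat{\mathbb E}[\tilde Yv]=\mathbb E[(w+\psi(z))v]+O(\varepsilon^{3/2}\|v\|).\tag{15}$$
Errors of size $1/n$ in computing $\tilde Y$ are absorbed in this remainder.

The function $\hat v$ minimizes
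$$F(v)=\hat{\mathbb E}Y^2-2\hat{\mathbb E}[\tilde Yv]+\hat{\mathbb E}v^2$$
over $\mathcal V_S$, and $F(\hat v)$ is the criterion in Step 2(d). By (11), $\hat{\mathbb E}v^2=(1+O(\eta))\|v\|^2$. The normal equations, (15) and Lemma A.2 give $\hat{\mathbb E}\hat v^2=\hat{\mathbb E}[\tilde Y\hat v]\lesssim\varepsilon\|\hat v\|$. So $\|\hat v\|\lesssim\varepsilon$.

Independence of $w$ and $z$ gives $\hat{\mathbb E}Y^2=\hat{\mathbb E}z^2+\|w\|^2+O(\eta\varepsilon)$ and $\mathbb E[\psi(z)w]=0$. Combining these with (15), we find that whenever $\|v\|\lesssim\varepsilon$,
$$F(v)=\hat{\mathbb E}z_k^2+\mathcal E_k(g_k^0+v)+O(\varepsilon^{5/2}).\tag{16}$$

### B.4 Closing the induction

For $k^*$, take $v=f^\circ_{k^*}-g^0_{k^*}$ in (16). Since $\mathcal E_{k^*}(f^\circ_{k^*})=\|f_{k^*}-f_{k^*}^\circ\|^2\le a^2$, the criterion of $k^*$ is at most $\hat{\mathbb E}z_{k^*}^2+a^2+O(\varepsilon^{5/2})$. The selected node $k$ does at least as well, so
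$$\mathcal E_k(\hat f_k)\le\gamma_n+a^2+O(\varepsilon^{5/2}),\qquad\|u_k\|_*=\|w-\hat v\|_*\lesssim\varepsilon.\tag{17}$$

The constants in (17) are the same at every step, because the derivation used only (11) and (12). We may therefore apply Theorem 3.1 to the extended fit, with $b\lesssim\varepsilon$. Since $J_j\ge1/(2\sigma^2)$, it gives
$$\max_{j\in S\cup\{k\}}\|u_j\|^2\le16\sigma^2\gamma_n\sum_jJ_j+O(a^2+\varepsilon^{5/2}).\tag{18}$$
By (5) and $\gamma_n\le2\eta$, it follows that $\|u_j\|_*^2\lesssim\eta+a^2+\varepsilon^{5/2}$ on $S\cup\{k\}$. For large $C_1$, this bound, including its hidden factor, is at most $\varepsilon^2$. Thus (12) holds for the extended fit. At $S=[d]$, (12) and (18) are (3) and (4). ∎

### B.5 Proofs of the corollaries

*Corollary 4.2.* By (3) and (11), $W_1(\hat\nu_j,\nu_j)\le2\varepsilon$. Fixing $x_A$ in both systems preserves acyclicity and (3). The proof of Lemma A.2 then shows that, when driven by the true noise, the two systems are $O(\varepsilon)$ apart. The distance is pointwise under 3(a) and Hellinger under 3(b).

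It remains to replace the noise laws. Under 3(a), the fitted solution map is $2K$-Lipschitz, so this costs $O(\varepsilon)$ in $W_1$. Under 3(b), we have $\mathrm{TV}(\hat\nu_j*\kappa_h,\nu_j*\kappa_h)\lesssim\varepsilon/h$ and $\mathrm{TV}(\nu_j*\kappa_h,\nu_j)\lesssim h$. Take $h=\sqrt\varepsilon$. ∎

*Corollary 4.3.* Let $N=\lceil n^{c/q}\rceil$. Use the constant feature together with $N^{-2}\cos\langle\omega,x\rangle$ and $N^{-2}\sin\langle\omega,x\rangle$. Here $\omega$ ranges, up to sign, over the nonzero integer vectors with $\|\omega\|_\infty\le N$ and at most $q$ nonzero entries.

Then $D\le(3dN)^q$, and the Gram matrix is at least $I/(2K_0N^4)$. Each component of $f_j$ has Fourier coefficients at most $K_0\|\omega\|_\infty^{-\beta}$. So Conditions 1–3 hold with $K=(3K_0N)^{q+4}$ and $a\le KN^{q+2-\beta}$.

For small $c$ and large $C$, we get $K^{C_1}\le n^{0.02}$ and $a\le1/n$. Theorem 4.1 then applies with $\varepsilon=n^{-0.22}$ and $\alpha=n^{-0.1}$, and the remainder in (4) is at most $2n^{-0.53}$. Under the extra assumptions, $\sigma^2\sum_jJ_j$ is at most a constant times $d$, and Bernstein's inequality gives $\gamma_n=O_P(\sqrt{\log(2d)/n})$. ∎

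## Appendix C: Proof of Theorem 3.2

In this appendix, constants depend only on $\nu$.

**The model.** We use Stein's characterization of the Gaussian. If $\mathbb Eh'(z)=\mathbb Ezh(z)$ for all sines and cosines $h$, the characteristic function of $z$ solves $\chi'(s)=-s\chi(s)$, and $z$ is Gaussian. So some smooth bounded $h$, with bounded derivatives, has $\mathbb Eh'(z)>\mathbb Ezh(z)$. For $\varphi(x)=x+\delta h(x)$ and small $\delta>0$,
$$\mathbb E[z\varphi(z)]\,\mathbb E\varphi'(z)-\mathrm{var}\,\varphi(z)=\delta\big(\mathbb Eh'(z)-\mathbb Ezh(z)\big)+O(\delta^2)>0.$$
Replace $x$ by $r\tanh(x/r)$ for large $r$, then center and rescale. This gives $\|\varphi\|_*\le1$, $\mathbb E\varphi(z)=0$, $V:=\mathbb E\varphi(z)^2>0$, and
$$\Gamma:=\mathbb E[z\varphi(z)]\,\mathbb E\varphi'(z)/V>1.$$

Fix $\vartheta\in(1/\Gamma,1)$ and a small $t>0$. Put $m=\lceil3d/4\rceil$ and $t_i=t\vartheta^{\max(i-m,0)}$. Condition 3(a) holds with bound 2. Changing $X_i$ changes $X_j$ by at most $2t^{j-i}$ for $j>i$. For small $t$, the covariance matrix of the $\varphi(X_i)$ is therefore at least $VI/2$, by diagonal dominance. Including the constant feature, the Gram matrix is at least $cI/d$.

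**Three estimates.** For $d^{20}\le n\le e^{cd}$, the following hold with probability $1-o(1)$ as $d\to\infty$. Put $\lambda=d^{-3}n^{-1/2}$.

*(i) Any two of the values $\hat{\mathbb E}z_j^2$ differ by at least $\lambda$.*

A sum of $n$ i.i.d. nonconstant variables lies in a given interval of length $L$ with probability at most $C(L+1)/\sqrt n$ (the Kolmogorov–Rogozin inequality; see Petrov, 1995, Chapter 2). Here $z^2$ is nonconstant because $\nu$ is not Rademacher. Each pair thus fails with probability $O(d^{-3})$.

*(ii) If $i\ge m$, and either $i=d$ or $i+1\in S$, then $\hat R(i,S)\le\hat{\mathbb E}z_i^2+o(\lambda)$.*

For $i<d$, take $g=\Gamma t_i\varphi(x_{i+1})$ and $u=f_i-g$. Taylor expansion gives $\mathbb E[z_i\varphi(X_{i+1})]=t_i\Gamma V+O(t_i^2)$. Since $t_{i-1}\le t_i/\vartheta$,
$$\mathbb E(2z_iu+u^2)=V(t_{i-1}^2-\Gamma^2t_i^2)+O(t_i^3)\le-ct_i^2.$$
The standard deviation of $2z_iu+u^2$ is $O(t_i)$. By Chebyshev's inequality, for all $i$ simultaneously, its sample mean is at most $-ct_i^2+t_id/\sqrt n\le Cd^2/n=o(\lambda)$. For $i=d$, the choice $g=0$ gives an excess $O(t_{d-1})=o(\lambda)$.

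*(iii) If $k\le d/2$ and $S\subset A:=[1,k)\cup(m,d]$, then $\hat R(k,S)\ge\hat{\mathbb E}z_k^2-o(\lambda)$.*

For $g\in\mathcal V_S$, the error $u=f_k-g$ lies in $\mathcal V_A$; let $\theta$ be its coefficient vector. Every feature $\phi$ of $\mathcal V_A$ has $|\mathbb Ez_k\phi|\le Ct^{d/4}$. By Chebyshev's inequality, these moments and all Gram entries are estimated within $d^{3/2}/\sqrt n$. Hence $\hat{\mathbb E}u^2\ge c\|\theta\|_2^2/d$. Minimizing over $\theta$ gives
$$\hat{\mathbb E}(2z_ku+u^2)\ge-Cd^2\big(t^{d/2}+d^3/n\big)=-o(\lambda).$$

**Conclusion.** Let $k$ maximize $\hat{\mathbb E}z_k^2$. By exchangeability and (i), $k\le d/2$ with probability $1/2-o(1)$. On this event, suppose that the nodes $1,\dots,m$ are selected in the correct relative order.

When $k$ is selected, $S\subset[1,k)\cup(m,d]$. The largest unselected node $i$ satisfies $i\ge m$, and either $i=d$ or $i+1\in S$. Estimates (i)–(iii) give $\hat R(i,S)<\hat R(k,S)$, which contradicts the selection of $k$. So some edge among the first $m$ nodes is reversed, and its coefficient is $t$. ∎

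## Appendix D: Proof of Proposition 5.1

**(a)** Let the noise be standard logistic, with density $e^{-\rho}$, and put $\varphi(x)=\rho'(x)=\tanh(x/2)$. Compare the model $X_1=z_1$, $X_2=t\varphi(X_1)+z_2$ with its mirror image. For small $t$, both satisfy the conditions with dictionary $\{1,\varphi(x_1),\varphi(x_2)\}$. Both log-densities equal
$$-\rho(x_1)-\rho(x_2)+t\varphi(x_1)\varphi(x_2)+O(t^2),$$
uniformly in $x$. Their squared Hellinger distance is therefore $O(t^4)$, while their mechanisms differ by order $t$. Take $t$ to be a small multiple of $n^{-1/4}$.

**(b)** Let $B$ be a fair bit, and let $\zeta_1,\zeta_3\in\{-1,0,1\}$, with all three independent and
$$\mathbb P(\zeta_1=\pm1)=\tfrac14,\qquad\mathbb P(\zeta_3=\pm1)=\tfrac12\big(\tfrac12+t^2\pm t\big).$$
Set $X=(B\zeta_1,\sqrt{3/2}\,B,B\zeta_3)$. This law is Markov to $1\to2\to3$, and
$$\mathrm{var}\,X_1=\mathbb E\,\mathrm{var}(X_2\mid X_1)=\mathbb E\,\mathrm{var}(X_3\mid X_2)=\tfrac14.$$
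For small $t>0$ the gap is positive, because $\mathrm{var}\,X_2=3/8$, $\mathrm{var}\,X_3=1/4+t^2/4$ and $\mathbb E\,\mathrm{var}(X_3\mid X_1)=1/4+t^2/6$.

Exchanging $X_1$ and $X_3$ gives a model on $3\to2\to1$ at total variation distance $O(t)$. The two mechanisms for $X_2$ differ by $\sqrt{2/3}$ whenever exactly one of $X_1,X_3$ is zero, an event of probability $1/4$. Take $t$ to be a small multiple of $1/n$.

**(c)** Let $d=2m$. Take independent bits $B_0,\dots,B_d$ with means at most $1/2$ and variances $v_i=4^{-1-|i-m|}$. Set $(\alpha_i,\beta_i)=(1,2)$ for $i\le m$ and $(2,1)$ for $i>m$, so that $\alpha_i^2v_i=\beta_i^2v_{i-1}$. Let the $W_i$ be further independent variables, symmetric on $\{-4,0,4\}$, with variances $1-\alpha_i^2v_i$. Define
$$X_i=W_i+\alpha_iB_i+\beta_iB_{i-1},\qquad i\in[d].$$
The residue $X_i\bmod4$ determines both $B_i$ and $B_{i-1}$.

Replacing $B_0$ by zero gives a model (1) on $1\to\cdots\to d$, whose noises are the centered variables $W_i+\alpha_iB_i$. Replacing $B_d$ by zero instead gives a model on $d\to\cdots\to1$, whose noises are the centered variables $W_i+\beta_iB_{i-1}$. All noise variances equal 1.

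The two laws are within $\mathbb P(B_0=1)+\mathbb P(B_d=1)\le2^{-d}$ in total variation. Up to additive constants, the two mechanisms for $X_m$ are $2B_{m-1}$ and $B_m$. Their distance is bounded below by a constant under either law. ∎
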